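\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\def\R{\mathbb{R}}
\def\D{\mathcal{D}_N}
\def\Pt{\mathcal{P}}
\def\M{\mathcal{M}}
\def\Q{\mathcal{Q}}
\def\K{\mathcal{K}}
\def\tho{\theta^{\mathrm o}}
\def\zo{z^{\mathrm o}}
\def\vo{v^{\mathrm o}}
\def\eps{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Exact central estimates for polynomial errors-in-variables models\\ under random bounded noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the input and the output of a dynamic system are both measured with bounded errors, the conditional central estimate solves a nonconvex min-max problem whose dimension grows with the number $N$ of data. We prove that this problem is tractable for typical data. The model is a fixed polynomial difference equation, the errors are independent and fill their bounds, and the experiment satisfies an excitation condition. This condition holds, for instance, for stable and accessible systems that depend on all their regressors and are driven by i.i.d.\ inputs, when the noise bounds are below a threshold independent of $N$. First, we give an algorithm that always returns the exact feasible parameter set and the exact estimate, and that runs in polynomial time with high probability. Second, if the parameter is globally and first-order identifiable, a sparse semidefinite relaxation of fixed order certifies an error $O(N^{-1/d})$ in probability, where $d$ is the number of noisy samples in one equation. Third, under additional stationarity, monotonicity and rank conditions, this rate is sharp, the rescaled feasible set converges in law to a Poisson polytope, and the order at which the relaxation becomes exact stays bounded in probability as $N\to\infty$.
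\end{abstract}

\section{INTRODUCTION}

Set-membership identification describes measurement errors through bounds, and retains every parameter that the data do not contradict \cite{MV}. The best point estimate in the worst-case sense is the Chebyshev center of this \emph{feasible parameter set} (FPS). If the estimate must lie in a given model class, it is called the \emph{conditional central estimate}. Its computation is particularly difficult in dynamic errors-in-variables (EIV) problems. Each noise sample enters several consecutive equations, so the FPS is the projection of a nonconvex set whose dimension is proportional to the length $N$ of the record. Treating the equations separately gives, in general, only an outer bound \cite{C93,VN}.

Cerone, Piga and Regruto \cite{CPR} bounded the parameters of linear EIV models by sparse semidefinite (SDP) relaxations. Cerone, Lasserre, Piga and Regruto \cite{CLPR} then formulated central estimation for polynomial EIV models as a min-max problem, and approximated it by a two-stage hierarchy. They obtained good estimates at order two with hundreds of data, and left the error at a fixed order as an open problem. Related hierarchies for enclosing balls and ellipsoids are studied in \cite{ND,TLY}.

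Much is now known about a \emph{fixed} polynomial problem. Relaxations become exact under nondegeneracy conditions \cite{Mar,Nie,HNY}, and exactness can persist under small perturbations \cite{CAPT}. Convergence rates are available for sparse hierarchies \cite{KMR}, and optimal rates have been announced for dense ones \cite{Opt}. Sparse problems also admit linear programming approximations with a tolerance on the constraints \cite{BM}. In identification, however, the problem changes with $N$: its dimension grows and the FPS shrinks. These results do not say whether the order can then be kept bounded, or whether the exact estimate can be found without the exponential cost of eliminating all the noise variables.

We answer these questions for random noise with tight bounds, under the assumptions of Section \ref{s:form}.
\begin{itemize}
\item[(i)] The FPS and the conditional central estimate can be computed \emph{exactly}, in time polynomial in $N/\delta$ with probability $1-\delta$ (Theorem \ref{t:poly}). The algorithm is correct for all data. The model may be nonlinear in both the signals and the parameters, and the parameters need not be identifiable.
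\item[(ii)] For identifiable parameters, one relaxation of fixed order, hence of size $O(N)$, certifies an error of order $N^{-1/d}$ (Theorem \ref{t:rate}).
\item[(iii)] Under the further Assumption \ref{a:reg}, the rescaled FPS has an explicit limit law, and a relaxation whose order depends on the confidence level but not on $N$ is exact (Theorem \ref{t:exact}).
\end{itemize}
To our knowledge, (i) is new even for linear dynamic EIV models of fixed order.

The size of the FPS under random disturbances has been studied in \cite{BCT,Li,Mus,ZYO}, where the regressors are known exactly and the model is linear in the parameters. Random polytopes and Poisson limits are familiar in regression with bounded errors \cite{CH,PW}. The idea behind (i) is that certain finite patterns of data erase the memory of the constraints. It is analogous to synchronizing words in symbolic dynamics \cite{LM} and to barriers in Viterbi decoding \cite{LK}. Result (iii) uses Marshall's representation theorem \cite{Mar} on the limit polytope.

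Section \ref{s:form} states the problem and the assumptions. The exact algorithm is derived in Section \ref{s:dec}, and the relaxations are analyzed in Section \ref{s:sdp}. Section \ref{s:ex} checks the assumptions on three examples. Three proofs are deferred to the Appendix.

\section{PROBLEM FORMULATION}\label{s:form}

\subsection{Conditional central estimation for polynomial EIV models}

We consider the model of \cite{CLPR}, with scalar output $w_t$ and input $x_t\in\R^{n_x}$:
\begin{equation}\label{model}
w_t=f(\theta,\varphi_t),\qquad
\varphi_t=(w_{t-1},\ldots,w_{t-n_a},x_{t-1},\ldots,x_{t-n_b}).
\end{equation}
Here $n_a\ge0$, $n_b\ge1$, and $f$ is a polynomial in all its arguments. The parameter belongs to $\Pt=\{\theta\in\R^\ell:k_j(\theta)\ge0\ \forall j\}$, where the $k_j$ are finitely many polynomials and $k_1=R^2-\|\theta\|^2$.

The scalar components of the two signals are called \emph{samples} and are denoted by $z_i$. The \emph{window} $v_t=(w_t,\varphi_t)$ consists of
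\[
d=1+n_a+n_xn_b
\]
samples, and \eqref{model} reads $F(\theta,v_t)=0$ with $F=w_t-f$. We write $F_\theta=F(\theta,\cdot)$, and $\partial_i$ for the derivative with respect to a sample. The norm $\|\cdot\|$ is Euclidean; for a polynomial it is the norm of the coefficient vector.

A \emph{piece} on an integer interval $[a,b]$ assigns values to the samples of the windows $a,\ldots,b$. A sample that occurs both before and after window $t$ also occurs in window $t$. Hence pieces on $[a,t]$ and $[t,b]$ that agree on window $t$ can be concatenated. Windows more than $\max(n_a,n_b)$ apart are disjoint.

The true signals $\zo$ satisfy \eqref{model} for some $\tho\in\Pt$. The samples of the windows $1,\ldots,N$ are measured as
\begin{equation}
y_i=\zo_i+e_i,\qquad |e_i|\le\Delta_i,
\end{equation}
where the known bound $\Delta_i>0$ depends only on the channel. Noise vectors within these bounds are \emph{admissible}. A piece $z$ is \emph{consistent} with $\theta$ if it satisfies $F(\theta,v_t)=0$ in all its windows and $|z_i-y_i|\le\Delta_i$ for all its samples. If such a piece exists on $[a,b]$, we say that $\theta$ is consistent with the data on $[a,b]$. The FPS $\D$ is the compact set of all $\theta\in\Pt$ consistent with the data on $[1,N]$. Given a closed model class $\M$, possibly $\D$ itself, the problem is
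\begin{equation}
\textbf{P1:}\quad \min_{c\in\M}J(c),\qquad J(c)\doteq\max_{\theta\in\D}\|\theta-c\|^2 .
\end{equation}

The model, the noise bounds and the law of the experiment are fixed throughout. Constants may depend on them, but never on $N$.

\subsection{Assumptions on the experiment}

\begin{assumption}\label{a:noise}
The errors $e_i$ are mutually independent and independent of $\zo$. Each has a density $p_i$ on $[-\Delta_i,\Delta_i]$ that depends only on the channel and is continuous and positive on this closed interval.
\end{assumption}

A window $v\in\R^d$ is called \emph{monotone} if none of the $d$ derivatives $\partial_iF_{\tho}$ vanishes on the box $\{v':|v'_i-v_i|\le2\Delta_i\}$. This is an open condition.

\begin{assumption}\label{a:exc}
There is a piece $\bar z$ on $[0,m]$, with $m>\max(n_a,n_b)$ and windows $\bar v_t$, that satisfies \eqref{model} at $\tho$ and has the following properties.
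\begin{itemize}
\item[(a)] \emph{Recurrence.} For each $\rho>0$ there are $L_\rho$ and $q_\rho>0$ such that, for every $t$ and conditionally on the true windows up to time $t$, the following has probability at least $q_\rho$: on some translate of $[0,m]$ inside $[t+1,t+L_\rho]$, every sample of $\zo$ is within $\rho$ of $\bar z$.
\item[(b)] \emph{Controllability.} The windows $\bar v_0$ and $\bar v_m$ are monotone. The Jacobian of the functions $F(\tho,v_t)$, $0<t<m$, with respect to the samples outside these two windows has full row rank at $\bar z$.
\item[(c)] \emph{Falsifiability.} Each $\theta\in\Pt$ with $F_\theta\ne F_{\tho}$ is inconsistent with the data $\bar z+e$ for some admissible $e$.
\end{itemize}
\end{assumption}

The next assumption is needed only in Section \ref{s:sdp}.

\begin{assumption}\label{a:id}
If $\theta\in\Pt$ and $F_\theta=F_{\tho}$, then $\theta=\tho$. The gradients $\nabla_\theta F(\tho,\bar v_t)$ at the monotone windows of $\bar z$ span $\R^\ell$.
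\end{assumption}

These assumptions follow from standard properties of the true system, viewed as a state-space system with state $\varphi_t$ and input $x_t$.

\begin{prop}\label{p:suff}
Let each $x_t$ be independent of the windows up to time $t$, with a fixed law whose support is a compact box $X$ with nonempty interior. Suppose that:
\begin{itemize}
\item the true state lies in a compact set $S$ that is invariant under inputs in $X$;
\item the distance between two trajectories started in $S$ and driven by the same inputs in $X$ tends to zero uniformly;
\item for some $n$ and every initial state in $S$, the $n$-step map from inputs to the state has a surjective differential at some input sequence;
\item $f(\tho,\cdot)$ depends on every component of $\varphi$.
\end{itemize}
Then Assumption \ref{a:exc} holds in each of two cases:
\begin{itemize}
\item[(A)] all $\Delta_i$ are below a positive threshold determined by the system and by $\Pt$;
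\item[(B)] on the box of half-widths $2\Delta_i$ around each window $(f(\tho,\varphi),\varphi)$, $\varphi\in S$, no $\partial_iF_{\tho}$ vanishes and no $\partial_iF_\theta$, $\theta\in\Pt$, changes sign.
\end{itemize}
In both cases Assumption \ref{a:id} holds too, if the map $\theta\mapsto F_\theta$ takes the value $F_{\tho}$ only once on $\Pt$ and has an injective differential at $\tho$.
\end{prop}

The proof is in the Appendix. If $f$ is affine in $\varphi$, then (B) holds at every noise level.

\section{An exact decomposition approach}\label{s:dec}

We show that the record can be cut into blocks of length $O(\log N)$ without any loss of information. Exact elimination of the noise is exponential in the block length, and therefore polynomial in $N$.

\subsection{Splitting the data record}

An interval $[a,b]$ \emph{splits at $\theta$} if, for any two pieces $z,z'$ on $[a,b]$ consistent with $\theta$, some consistent piece has the first window of $z$ and the last window of $z'$.

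\begin{lemma}\label{l:split}
(a) An interval splits at $\theta$ if one of its subintervals does.

(b) Let $1=t_0<\cdots<t_n=N$, with $n\ge2$. If every block $[t_k,t_{k+1}]$ splits at $\theta\in\Pt$, and $\theta$ is consistent with the data on every $[t_{k-1},t_{k+1}]$, then $\theta\in\D$.
\end{lemma}
\begin{IEEEproof}
(a) Follow $z$ up to the subinterval, cross it by a connecting piece, and then follow $z'$.

(b) Choose a consistent piece $z^k$ on $[t_{k-1},t_{k+1}]$ for $1\le k<n$. Use $z^1$ on the first block and $z^{n-1}$ on the last. On every other block $[t_k,t_{k+1}]$, connect window $t_k$ of $z^k$ to window $t_{k+1}$ of $z^{k+1}$. These pieces agree on their common windows and can be concatenated.
\end{IEEEproof}

A translate of $[0,m]$ carries a \emph{$\rho$-copy} of the pattern $\bar z+e$ if the measurements there differ from $\bar z+e$ by at most $\rho$ in each entry.

\begin{lemma}\label{l:pat}
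Let Assumption \ref{a:exc} hold.

(a) There are an admissible $e^0$ and $\rho_1>0$ such that an interval carrying a $\rho_1$-copy of $\bar z+e^0$ splits at every $\theta$ with $\|F_\theta-F_{\tho}\|\le\rho_1$.

(b) For each $\rho>0$ there are finitely many admissible $e^k$, $k\ge1$, and $\rho_2>0$ such that every $\theta\in\Pt$ with $\|F_\theta-F_{\tho}\|\ge\rho$ is inconsistent with some $\bar z+e^k$, even when all bounds are increased by $\rho_2$. Such a $\theta$ is thus inconsistent with every $\rho_2$-copy of that pattern.
\end{lemma}
\begin{IEEEproof}
(a) Put $e^0_i=\Delta_i\sgn\partial_iF(\tho,\bar v_t)$ on the windows $t=0,m$, and $e^0_i=0$ elsewhere. For $t=0,m$, the noise box around $\bar v_t+e^0$ has $\bar v_t$ as a vertex. By monotonicity, $F_{\tho}$ is positive on the rest of this box.

By Assumption \ref{a:exc}(b) and the implicit function theorem, there is $\eta>0$ with the following property. If $\|F_\theta-F_{\tho}\|\le\eta$ and the two end windows are given values within $\eta$ of $\bar v_0,\bar v_m$, then the equations for $0<t<m$ have a solution whose remaining samples are within $\Delta_i/2$ of $\bar z_i$.

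By compactness, for small $\rho_1\le\min(\eta,\min_i\Delta_i/2)$, all zeros of $F_\theta$ in the two end boxes of a $\rho_1$-copy lie within $\eta$ of $\bar v_0$ and $\bar v_m$, respectively. So the first window of one consistent piece can be joined to the last window of another. The intermediate samples are within $\Delta_i/2+\rho_1\le\Delta_i$ of the data.

(b) Inconsistency means that $\sum_tF(\theta,v_t)^2$ has a positive minimum on a compact box. This persists for nearby $\theta$ and a slightly larger box. Apply Assumption \ref{a:exc}(c) and take a finite subcover.
\end{IEEEproof}

\begin{lemma}\label{l:freq}
Let Assumptions \ref{a:noise} and \ref{a:exc} hold, and fix $\rho>0$. There is $\kappa>0$ such that the following holds for every set $A$ of noise vectors on $[0,m]$, of probability $q$. Except with probability $3e^{-\kappa qL}$, a given interval of $L$ time instants contains a translate of $[0,m]$ on which $\zo$ is within $\rho$ of $\bar z$ and the noise belongs to $A$.
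\end{lemma}
\begin{IEEEproof}
Make $\lfloor L/L'\rfloor$ trials on stretches of length $L_\rho$ spaced $L'=L_\rho+\max(n_a,n_b)+1$ apart. Different stretches share no sample. In each, take the first translate on which $\zo$ is close to $\bar z$, if there is one, and test its noise. Given the earlier trials, each trial succeeds with probability at least $q_\rho q$. Take $\kappa=q_\rho/L'$.
\end{IEEEproof}

\subsection{Solution to problem \textbf{P1} in polynomial time}

The following algorithm knows neither $\tho$ nor the patterns of Lemma \ref{l:pat}. For $L=1,2,\ldots$, it performs these steps.
\begin{itemize}
\item[1)] If $N\le3L$, compute $\D$ by eliminating all samples, and go to step 4.
\item[2)] Choose $1=t_0<\cdots<t_n=N$ with $L\le t_{k+1}-t_k<2L$. Compute the set $\mathcal E$ of all $\theta\in\Pt$ consistent with the data on every $[t_{k-1},t_{k+1}]$, and the set $\mathcal S$ of all $\theta$ at which every block splits.
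\item[3)] If $\mathcal E\subseteq\mathcal S$, set $\D=\mathcal E$ and go to step 4. Otherwise pass to the next $L$.
\item[4)] Solve \textbf{P1} from this description of $\D$, and stop.
\end{itemize}

We use two facts on quantifier elimination \cite[Ch.~13--14]{BPR}.
\begin{itemize}
\item[(E1)] Consider one polynomial equation of bounded degree, with $B$-bit coefficients and a bounded number of free variables. Then $k$ existential variables can be eliminated in $2^{O(k)}B^{O(1)}$ bit operations. The resulting polynomials have degree $2^{O(k)}$.
\item[(E2)] If the total number of variables is bounded, then eliminating quantifiers, deciding a sentence and finding a point of a nonempty set take time polynomial in the length of the formula, its degrees and its bit size.
\end{itemize}

\begin{theorem}\label{t:poly}
Let $f$, $\Pt$ and the $\Delta_i$ be fixed and defined over $\mathbb Q$. Let $\M$ be $\D$, or a fixed nonempty closed semialgebraic set defined over $\mathbb Q$.

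(i) For every rational record, the algorithm returns a quantifier-free description of $\D$. If $\D\ne\emptyset$, it also returns a minimizer and the value of \textbf{P1}, as real algebraic numbers.

(ii) Under Assumptions \ref{a:noise} and \ref{a:exc} there are $C,\rho_0>0$ such that the following has probability at least $1-\delta$, for all $N$ and $0<\delta<1/2$. On every rational record with $B$-bit entries that are within $\rho_0$ of the measurements, the algorithm uses at most $(NB/\delta)^C$ bit operations.
\end{theorem}
\begin{IEEEproof}
Lemma \ref{l:split}(b) gives $\mathcal E\cap\mathcal S\subseteq\D\subseteq\mathcal E$, and step 1 ensures termination. The set of optimal pairs $(c,J(c))$ is defined from $\D$ and $\M$ by a first-order formula in $O(\ell)$ variables, so (E2) carries out step 4. This proves (i).

With auxiliary variables $\xi_i$, consistency of a piece of length $O(L)$ is expressed by the single equation
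\[
\sum_tF(\theta,v_t)^2+\sum_i\big(\Delta_i^2-(z_i-y_i)^2-\xi_i^2\big)^2=0 .
\]
Use (E1) to eliminate everything except $\theta$ and the two end windows. This costs $2^{O(L)}B^{O(1)}$ operations and gives a formula $\mathcal R(\theta,v,v')$. Consistency is the statement $\exists v,v'\,\mathcal R(\theta,v,v')$. Splitting is the statement
\[
\forall v,v',u,u':\quad \mathcal R(\theta,v,v')\wedge\mathcal R(\theta,u,u')\Rightarrow\mathcal R(\theta,v,u').
\]
All remaining tasks thus involve a bounded number of variables. By (E2), an execution that stops by stage $L$ costs $(NB2^L)^{O(1)}$ operations.

Apply Lemma \ref{l:pat}(b) with $\rho=\rho_1$, and put $\rho_0=\min(\rho_1,\rho_2)/2$. Let $L=\lceil C'\log(N/\delta)\rceil$ with $C'$ large. If $N\le3L$, the algorithm stops by stage $L$. Otherwise, Lemma \ref{l:freq} and a union bound show that, with probability at least $1-\delta$, every block contains a $\rho_0$-copy of each pattern $\bar z+e^k$, $k\ge0$. In the rational record these are $2\rho_0$-copies. By Lemma \ref{l:pat}(b), every $\theta\in\mathcal E$ satisfies $\|F_\theta-F_{\tho}\|<\rho_1$. By Lemmas \ref{l:pat}(a) and \ref{l:split}(a), every block splits at such a $\theta$. Hence $\mathcal E\subseteq\mathcal S$, and the algorithm again stops by stage $L$.
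\end{IEEEproof}

\begin{remark}
No regularity of $\D$ or of the optimizers is used. The proof also covers the $\ell_1$ and $\ell_\infty$ central estimates. It covers the $\ell_\infty$ robust projection estimate of \cite{CLPR} over $\D$ as well, since that criterion is a maximum of $N$ functions that each involve one window.
\end{remark}

\section{Semidefinite relaxations of bounded order}\label{s:sdp}

Let $\Q_\tau$ be the cone of polynomials of the form
\[
\sum_{t=1}^N\Big[\sigma_t+\sum_j\sigma_{tj}k_j(\theta)
+\sum_{z_i\in v_t}\sum_{\pm}\sigma^\pm_{ti}\big(\Delta_i\pm(z_i-y_i)\big)
+\lambda_tF(\theta,v_t)\Big].
\]
The multipliers with index $t$ are polynomials in $(\theta,v_t)$ only, the $\sigma$'s are sums of squares (SOS), and every term has degree at most $2\tau$. This is the sparsity pattern exploited in \cite{CPR,CLPR}. The relaxation of order $\tau$ is
\begin{equation}
\textbf{P2:}\quad\min_{c\in\M}J_\tau(c),\qquad
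J_\tau(c)\doteq\inf\{r:\ r-\|\theta-c\|^2\in\Q_\tau\}\ \ge\ J(c).
\end{equation}
If $\M$ is SDP-representable, \textbf{P2} is one SDP with $O(N)$ blocks of bounded size. Indeed, it minimizes $r'+\|c\|^2$ subject to $r'+2c^T\theta-\|\theta\|^2\in\Q_\tau$ and $c\in\M$.

\begin{remark}
Problem \textbf{P2} is a sparse form of the relaxations in \cite{ND,TLY}. It differs from the scheme of \cite{CLPR} in that $J_\tau$ need not be a polynomial in $c$. This matters for exactness. Unless $\D$ is a point, the convex function $J$ is not differentiable at the Chebyshev center, so no polynomial majorant on a neighborhood can touch it there.
\end{remark}

The \emph{quadratic module} of polynomials $G_i$ consists of the sums $\sigma+\sum_i\sigma_iG_i$ with SOS coefficients. It is \emph{Archimedean} if it contains a ball constraint. We use two published results.
\begin{itemize}
\item[(R1)] \cite[Thm.~9.5.3]{Mar}, see also \cite{Nie}. Let the module be Archimedean and let $p\ge0$ on $\{G_i\ge0\ \forall i\}$. Call a zero of $p$ in this set a \emph{sharp vertex} if the gradients of the active $G_i$ form a basis in which $\nabla p$ has positive coordinates. If all zeros are sharp vertices, then $p$ belongs to the module.
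\item[(R2)] \cite{Las}, \cite[Cor.~5]{GNS}. Let the constraints be grouped by cliques of variables that have the running intersection property, and let the module of each clique be Archimedean. A sum of clique polynomials that is positive on the feasible set is a sum of elements of these modules.
\end{itemize}
An Archimedean module contains $C\|r\|\pm r$ for all $r$ of a given degree, with a common $C$ and multipliers of bounded degree. Expanding $(C\|r\|+r)(a+b)^2+(C\|r\|-r)(a-b)^2$ shows that it also contains
\begin{equation}\label{star}
C\|r\|(a^2+b^2)+rab ,
\end{equation}
with multipliers of bounded degree whenever the polynomials $a,b$ have bounded degree.

We write $P\preceq P'$ if $P'-P\in\Q_\tau$ for an order $\tau$ that depends neither on $N$ nor on the data. Since $\theta$ belongs to every clique, this relation may be multiplied by any SOS in $\theta$ of bounded degree.

\subsection{Error bound at a fixed order}

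Suppose the true window $\vo_t$ is monotone, and let $\omega=\pm1$. On the noise box of window $t$, the function $\omega F_{\tho}$ is largest at the vertex $v_t^\omega$ with coordinates $y_i+\omega\Delta_i\sgn\partial_iF$. Define
\[
g_t^\omega(\theta)\doteq\omega F(\theta,v_t^\omega).
\]
The coordinates of $\vo_t$ are at distances $\zeta_i=\Delta_i+\omega e_i\sgn\partial_iF$ from this vertex. Uniformly on compact sets of monotone windows,
\begin{equation}\label{gap}
g_t^\omega(\tho)=\sum_i|\partial_iF(\tho,\vo_t)|\,\zeta_i+O(\|\zeta\|^2),
\qquad g_t^\omega(\tho)\ge C^{-1}\sum_i\zeta_i .
\end{equation}

\begin{lemma}\label{l:cut}
Let $V$ be a compact set of monotone windows. There are $C,\rho>0$ such that
\[
0\preceq g_t^\omega(\theta)+C\|\theta-\bar\theta\|^2
\]
whenever $\vo_t\in V$ and $\|\bar\theta-\tho\|\le\rho$, at an order independent of $\bar\theta$.
\end{lemma}
\begin{IEEEproof}
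Choose affine coordinates $s\in[0,1]^d$ on the noise box, with $s=0$ at $v_t^\omega$, and put $u=\sum_is_i$. The module generated by the $s_i$ and $1-s_i$ contains
\[
s_i-s_i^2=s_i(1-s_i)^2+(1-s_i)s_i^2,
\]
so it is Archimedean. By \eqref{star} it contains
\begin{equation}\label{unit}
C\|H\|u+H(s)\quad\text{for all $H$ of a given degree with }H(0)=0,
\end{equation}
with multipliers of bounded degree.

Modulo the model equation, $g_t^\omega(\theta)$ equals $P(\theta,s)\doteq\omega F(\theta,v_t^\omega)-\omega F(\theta,v_t)$, and $P(\theta,0)=0$. For small $\rho$, the polynomials $P(\bar\theta,\cdot)$ form a compact family, and all their partial derivatives are positive on $[0,1]^d$. So for some $\eta>0$, each $P(\bar\theta,\cdot)-2\eta u$ is nonnegative there, and its only zero is the sharp vertex $0$. By (R1) it belongs to the module. By \eqref{unit}, all nearby members of the family, minus $\eta u$, belong to the module with a common degree bound. Compactness gives $\eta u\preceq P(\bar\theta,s)$.

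Finally,
\[
P(\theta,s)-P(\bar\theta,s)=\sum_{i,k}r_{ik}(\theta,s)\,s_i(\theta-\bar\theta)_k,
\]
where the $r_{ik}$ have bounded degrees and coefficients. Add $k_1$ to the generators and apply \eqref{star} with $a=\beta s_i$ and $b=(\theta-\bar\theta)_k/\beta$. For a small constant $\beta$, the terms in $s_i^2$ are absorbed by $\eta u$.
\end{IEEEproof}

\begin{theorem}\label{t:rate}
Under Assumptions \ref{a:noise}--\ref{a:id} there are $\tau_0$ and $C$ such that, for $0<\delta<1/2$ and $N\ge C\log(1/\delta)$, with probability at least $1-\delta$,
\begin{equation}\label{ball}
C^2\Big(\frac{\log(1/\delta)}{N}\Big)^{2/d}-\|\theta-\tho\|^2\in\Q_{\tau_0}.
\end{equation}
In particular, if $\tho\in\M$, then \textbf{P2} at order $\tau_0$ certifies a worst-case error of at most $C(\log(1/\delta)/N)^{1/d}$.
\end{theorem}
\begin{IEEEproof}
Put $h=\theta-\tho$ and $\eps=(\log(1/\delta)/N)^{1/d}$. The lower bound on $N$ makes $\eps$ as small as needed.

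Choose $\ell$ monotone windows of $\bar z$ whose gradients $\gamma_1,\ldots,\gamma_\ell$ in $\theta$ form a basis. The event that all $\zeta_i$ in a window are at most $C\eps$ has probability of order $(C\eps)^d$. Apply Lemma \ref{l:freq} with a small fixed $\rho$ and a large $C$. With probability at least $1-\delta/2$, for each $j$ and $\omega$ there is a window $t$ such that $\vo_t$ is close to the $j$th chosen window, $g_t^\omega(\tho)=O(\eps)$, and $\nabla g_t^\omega(\tho)$ is close to $\omega\gamma_j$. The convex hull of these $2\ell$ gradients contains a fixed ball around $0$.

Apply Lemma \ref{l:cut} with $\bar\theta=\tho$, and bound the Taylor remainder of $g_t^\omega$ by \eqref{star}. Nonnegative combinations with bounded coefficients give
\begin{equation}\label{lin}
\pm h_k\preceq b\doteq C_1(\eps+\|h\|^2),\qquad k=1,\ldots,\ell .
\end{equation}

Let $\lambda=1/(C_1(\ell+1))$. We claim that, with probability at least $1-\delta/2$,
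\begin{equation}\label{coarse}
\|h\|^2\preceq\lambda^2 .
\end{equation}
By Assumption \ref{a:id} and Lemma \ref{l:pat}(b), finitely many patterns, with bounds increased by $\rho_2$, exclude all $\theta\in\Pt$ with $\|h\|\ge\lambda$. Give each pattern its own sample variables. The cliques $(\theta,v_t)$ of this fixed system have the running intersection property, so (R2) gives a certificate for $\lambda^2-\|h\|^2$. By Lemma \ref{l:freq}, the record contains a $\rho_2$-copy of every pattern with the stated probability. On such a copy, each enlarged noise constraint is an actual constraint plus a nonnegative constant. This proves \eqref{coarse}.

Now use the identity
\begin{equation}\label{ident}
(b+h_k)(\lambda-h_k)^2+(b-h_k)(\lambda+h_k)^2=2b(\lambda^2+h_k^2)-4\lambda h_k^2 .
\end{equation}
Sum over $k$, and apply \eqref{lin} and then \eqref{coarse}. Since $b$ is SOS,
\[
2\lambda\|h\|^2\preceq b(\ell\lambda^2+\|h\|^2)\preceq(\ell+1)\lambda^2b=\lambda(\eps+\|h\|^2).
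\]
Hence $\|h\|^2\preceq\eps$, and \eqref{lin} improves to $\pm h_k\preceq2C_1\eps$. Identity \eqref{ident}, with both $b$ and $\lambda$ replaced by $2C_1\eps$, gives $h_k^2\preceq4C_1^2\eps^2$. None of the degrees depends on $\eps$.
\end{IEEEproof}

\subsection{Limit law and exactness}

\begin{assumption}\label{a:reg}
The parameter $\tho$ is interior to $\Pt$. The true signals are stationary and ergodic, with values in a shift-invariant set $\Omega$ of two-sided trajectories of the true system that is compact for pointwise convergence. Along each trajectory in $\Omega$:
\begin{itemize}
\item[(a)] all windows are monotone;
\item[(b)] if $\lambda\in\R^{\mathbb Z}$ has at least two nonzero entries, then $\sum_t\lambda_t\nabla_zF(\tho,v_t)$ has more than $d$ nonzero entries.
\end{itemize}
\end{assumption}

\begin{remark}\label{r:weight}
Each entry of the sum in (b) has finitely many terms. Condition (b) follows from (a) if $n_b=1$ and $n_a\le n_x$, and thus for all static and all first-order models. Indeed, each equation then has $n_x$ input samples of its own, so an infinite combination has infinitely many nonzero entries. A finite combination also involves its earliest and its latest output sample, so it has at least $2n_x+2>d$ nonzero entries.
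\end{remark}

Define a finite measure on $\R^\ell$ by
\[
\nu(A)=\frac1{d!}\sum_{\omega=\pm1}\mathbb E\Big[\mathbf 1_A(\omega\nabla_\theta F)\prod_{i=1}^d\frac{p_i(-\omega\Delta_i\sgn\partial_iF)}{|\partial_iF|}\Big],
\]
with all derivatives evaluated at $(\tho,\vo_0)$. Let $\Xi$ be the Poisson process on $\R^\ell\times[0,\infty)$ with mean $r^d\nu(A)$ on $A\times[0,r]$, and put
\[
\K=\{h\in\R^\ell:\ r+\gamma^Th\ge0\ \text{ for all }(\gamma,r)\in\Xi\}.
\]
The support of $\nu$ is bounded and symmetric, and it spans $\R^\ell$ by Assumptions \ref{a:exc}(a) and \ref{a:id}. So $\K$ is almost surely a bounded polytope with $0$ in its interior. The offsets $r$ have a continuous law, so almost surely no $\ell+1$ of the hyperplanes have a common point. In particular, $\K$ is simple.

\begin{theorem}\label{t:exact}
Let Assumptions \ref{a:noise}--\ref{a:reg} hold.

(i) The set $N^{1/d}(\D-\tho)$ converges in law to $\K$ in the Hausdorff metric.

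(ii) For every $\delta>0$ there are $\tau$ and $N_0$ such that the following has probability at least $1-\delta$ for each $N\ge N_0$. For every closed set $\M$ that meets $\D$, problem \textbf{P2} at order $\tau$ has the same value and the same minimizers as \textbf{P1}.
\end{theorem}

By (i), the Chebyshev radius of $\D$ has exact order $N^{-1/d}$ in probability. Under these assumptions, no guaranteed error bound can therefore improve on the rate of Theorem \ref{t:rate}. Part (ii) includes $\M=\R^\ell$, $\M=\Pt$ and $\M=\D$.

The proof uses four lemmas, the first three under Assumptions \ref{a:noise}--\ref{a:reg}. From now on $\eps=N^{-1/d}$. A sample is \emph{interior} to $[a,b]$ if all the windows containing it lie in $[a,b]$.

\begin{lemma}\label{l:rank}
There is $L>\max(n_a,n_b)$ with the following property. Let $z\in\Omega$ and $b-a\ge2L$, and let $E$ be a set of at most $d$ samples with time indices in $[a+L,b-L]$. Consider the functions $F(\tho,v_t)$, $t\in[a,b]$, omitting the one whose window is $E$, if there is one. Their Jacobian at $z$ with respect to the interior samples outside $E$ has full row rank.
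\end{lemma}

The proof is in the Appendix.

\begin{lemma}\label{l:inner}
Fix $K>0$. With probability tending to one, the following holds for all $\theta$ with $\|\theta-\tho\|\le K\eps$: $\theta\in\D$ if and only if $g_t^\omega(\theta)\ge0$ for all $t\in[1,N]$ and $\omega=\pm1$.
\end{lemma}
\begin{IEEEproof}
For large $N$, the derivatives of $F_\theta$ on every noise box have the signs of those of $F_{\tho}$ and are bounded away from zero. So $g_t^\omega(\theta)$ is the maximum of $\omega F_\theta$ on the box, and the inequalities are necessary.

Call a measured sample \emph{tight} if $\Delta_i-|e_i|<\eps\log N$. Put $L_1=(d+1)(2L+2)$, with $L$ from Lemma \ref{l:rank}. Except with probability $O(N(\eps\log N)^{d+1})=o(1)$, any $2L_1$ consecutive time instants carry at most $d$ tight samples. Divide the time axis into stretches of $L_1$ instants. Each contains $2L+2$ consecutive instants without tight samples, and we cut in the middle of one such run. The resulting intervals have at most $2L_1$ instants. Lemma \ref{l:rank} applies to each of them, with $E$ the set of its tight samples. Up to shifts there are finitely many such configurations, and $\Omega$ is compact. So the Jacobians have uniformly bounded right inverses.

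Let $\theta$ satisfy the inequalities. We build a consistent piece, one interval at a time. Samples that are interior to no interval keep their true values. If $E$ is not a window, its samples keep their true values too. If $E$ is window $t$, choose $\omega$ with $\omega F(\theta,\vo_t)\le0$. This number is $O(\eps)$. Along the segment from $\vo_t$ to $v_t^\omega$, the function $\omega F_\theta$ increases, with slope bounded below, to $g_t^\omega(\theta)\ge0$. It therefore has a zero in the noise box within $O(\eps)$ of $\vo_t$, and we assign this value to $E$.

The remaining equations have residuals $O(\eps)$. By the implicit function theorem, with uniform constants, they can be solved by moving the interior samples outside $E$ by $O(\eps)$. These samples are not tight, so the noise bounds still hold. Finally, $\theta\in\Pt$ for large $N$.
\end{IEEEproof}

\begin{lemma}\label{l:pois}
The point process $\Xi_N$ with points $(\omega\nabla_\theta F(\tho,\vo_t),\,g_t^\omega(\tho)/\eps)$, for $t\in[1,N]$ and $\omega=\pm1$, converges in law to $\Xi$ in the vague topology.
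\end{lemma}
\begin{IEEEproof}
Condition on $\zo$. By \eqref{gap} and the formula for the volume of a simplex, for fixed $r$ and uniformly in $t$,
\[
\mathbb P\big(g_t^\omega(\tho)\le r\eps\mid\zo\big)
=\frac{r^d+o(1)}{N\,d!}\prod_i\frac{p_i(-\omega\Delta_i\sgn\partial_iF)}{|\partial_iF(\tho,\vo_t)|}.
\]
Fix a bounded finite union of rectangles. By the ergodic theorem, the mean number of points of $\Xi_N$ in it tends to that of $\Xi$.

This number is a sum of indicators of probability $O(1/N)$. Each indicator is independent of the family of those whose windows do not overlap its own. Two different windows contain at least $d+1$ samples, so by \eqref{gap} their events occur together with probability $O(\eps^{d+1})$. The two events of one window are incompatible for large $N$. The Chen--Stein bound \cite[Thm.~1]{AGG} therefore puts the count within $O(N^{-1}+N\eps^{d+1})=o(1)$, in total variation, of the Poisson law with the same mean. Convergence of the means and of the void probabilities on such sets implies convergence to the simple point process $\Xi$ \cite[Ch.~16]{Kal}.
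\end{IEEEproof}

The last lemma says that the degree in (R1) stays bounded under perturbation, even when there are several zeros. It is proved in the Appendix.

\begin{lemma}\label{l:stab}
Let $G_0,G_1,\ldots$ be finitely many polynomials on $\R^\ell$, where $G_0$ is a ball constraint. Let $p\ge0$ on $\{G_i\ge0\ \forall i\}$, and let its zeros there be sharp vertices $h_1,\ldots,h_q$, $q\ge1$, with active index sets $A_j\not\ni0$. Let $p^N\to p$ and $G_i^N\to G_i$ with bounded degrees, $G_0^N=G_0$, and $h_j^N\to h_j$. Suppose that
\[
G_i^N(h_j^N)=0\ \ (i\in A_j),\qquad p^N(h_j^N)\ge0 .
\]
Then, for all large $N$, $p^N$ belongs to the module of the $G_i^N$, with multipliers of degree bounded independently of $N$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem \ref{t:exact}]
By Lemma \ref{l:pois} and Skorokhod's representation theorem, we may realize the experiments for different $N$ on one probability space, so that $\Xi_N\to\Xi$ almost surely. Fix $\delta\in(0,1)$, write $\theta=\tho+\eps h$, and put $\K_N=(\D-\tho)/\eps$. By Theorem \ref{t:rate} and Lemma \ref{l:inner}, there are $K$ and events $\mathcal A_N$, of probability at least $1-\delta/2$ for large $N$, on which $\|h\|^2\preceq K^2$ and
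\[
\K_N=\{\|h\|\le2K:\ g_t^\omega(\tho+\eps h)/\eps\ge0\ \ \forall t,\omega\}.
\]
Fix a typical outcome, and consider only those $N$ for which $\mathcal A_N$ occurs. Suppose there are infinitely many, since otherwise the two claims below are trivial.

\emph{Claim 1: $\K_N\to\K$.} The rescaled constraints are uniformly Lipschitz on $\|h\|\le2K$. Those whose value at $0$ exceeds a constant $r_{\max}$ are therefore positive on this ball. For large $N$, the others can be labeled as $H_i^N$ so that
\[
H_i^N\to H_i\doteq r_i+\gamma_i^Th
\]
coefficientwise, where $(\gamma_i,r_i)$ are the finitely many points of $\Xi$ with $r_i\le r_{\max}$. Here we use that $\|v_t^\omega-\vo_t\|=O(\eps)$ for these windows, by \eqref{gap}.

Limit points of $\K_N$ lie in $\K'=\K\cap\{\|h\|\le2K\}$. Since all $r_i>0$, the set $\beta\K'$ lies in $\K_N$ for large $N$, for each $\beta\in(0,1)$. Thus $\K_N\to\K'$. As $\K_N$ lies in the ball of radius $K$, so does $\K'$, and convexity gives $\K'=\K$. This proves the claim. Since $\delta$ is arbitrary, (i) follows.

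Let $\tau_N$ be the least $\tau$ such that $J(c)-\|\theta-c\|^2\in\Q_\tau$ for all $c$ with $\|c-\tho\|\le2K\eps$, or $\infty$ if there is none.

\emph{Claim 2: $\limsup\tau_N<\infty$.} Otherwise, along a subsequence, there are centers $\tho+\eps c_N$, with $c_N\to c$, for which the required order tends to infinity. Put
\[
p^N(h)=\max_{h'\in\K_N}\|h'-c_N\|^2-\|h-c_N\|^2 .
\]
Then $p^N\to p\doteq\max_{h'\in\K}\|h'-c\|^2-\|h-c\|^2$. Since $p$ is strictly concave, its zeros on $\K$ are vertices $h_1,\ldots,h_q$. If $h'$ is a vertex adjacent to $h_j$, then $p(h')\ge0$ gives
\[
\nabla p(h_j)^T(h'-h_j)\ge\|h'-h_j\|^2>0 .
\]
As $\K$ is simple, $\nabla p(h_j)=\sum_{i\in A_j}\mu_{ji}\gamma_i$ with all $\mu_{ji}>0$, where $A_j$ indexes the $\ell$ hyperplanes through $h_j$.

By the implicit function theorem, the $H_i^N$, $i\in A_j$, have a common zero $h_j^N\to h_j$. The other constraints are positive there. Hence $h_j^N\in\K_N$ and $p^N(h_j^N)\ge0$.

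For a fixed $\eta\in(0,1]$, define
\[
G_0=4K^2-\|h\|^2,\quad
G_{ij}=H_i+\eta\|h-h_j\|^2,\quad
G_{ij}^N=H_i^N+\eta\|h-h_j^N\|^2 .
\]
Lemma \ref{l:cut}, with $\bar\theta=\tho+\eps h_j^N$, gives $0\preceq H_i^N+C\eps\|h-h_j^N\|^2$. So $0\preceq G_{ij}^N$ for large $N$. Also $0\preceq G_0$.

The compact sets $\K_\eta=\{G_0\ge0,\ G_{ij}\ge0\ \forall i,j\}$ decrease to $\K$ as $\eta\downarrow0$. On $\K_\eta$ we have $H_i\ge|H_i|-2\|h-h_j\|^2$, and therefore
\[
p=\sum_{i\in A_j}\mu_{ji}H_i-\|h-h_j\|^2\ge C^{-1}\|h-h_j\|-C\|h-h_j\|^2,
\]
with $C$ independent of $\eta$. Outside fixed neighborhoods of the $h_j$, the polynomial $p$ is positive on $\K$, and hence on $\K_\eta$ for small $\eta$. For such $\eta$, $p$ is nonnegative on $\K_\eta$ and vanishes only at the $h_j$. The constraints active at $h_j$ are exactly the $G_{ij}$ with $i\in A_j$, so $h_j$ is a sharp vertex.

Lemma \ref{l:stab} now expresses $p^N$ through $G_0$ and the $G_{ij}^N$, with SOS multipliers in $h$ of bounded degree. Hence $p^N\in\Q_\tau$ for one $\tau$ and all large $N$ in the subsequence. This contradiction proves the claim.

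By Claim 2 and Fatou's lemma, $\mathbb P(\mathcal A_N\cap\{\tau_N>\tau\})\le\delta/2$ for some $\tau$ and all large $N$. Suppose that $\mathcal A_N$ occurs, $\tau_N\le\tau$, and $\M$ meets $\D$. Every minimizer $c$ of \textbf{P1} satisfies
\[
\|c-\tho\|^2\le J(c)\le(\operatorname{diam}\D)^2\le4K^2\eps^2,
\]
so $J_\tau(c)=J(c)$. Since $J_\tau\ge J$ everywhere, (ii) follows.
\end{IEEEproof}

\section{Examples}\label{s:ex}

In all three examples the noise is uniform, the true signals are stationary, and $\tho$ is interior to $\Pt$.

\noindent\emph{Example 1}

Consider a stable single-input linear system $A(q^{-1})w_t=B(q^{-1})x_t$ of the form \eqref{model}, of any order, with the coefficients as parameters. Let $A$ and $B$ be coprime, let all true parameters be nonzero, and let the input be i.i.d.\ and uniform. A linear functional that vanishes on all reachable states gives an identity $PB+QA=0$ with $\deg P<n_a$, which forces $P=Q=0$. So case (B) of Proposition \ref{p:suff} applies, and Theorems \ref{t:poly} and \ref{t:rate} hold at every noise level.

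\noindent\emph{Example 2}

Let $w_t=\theta_1w_{t-1}(1-w_{t-1})+\theta_2x_{t-1}$ and $\tho=(0.8,0.5)$, with i.i.d.\ inputs uniform on $[0,1]$. The set $S=[0,1]^2$ is invariant, the recursion contracts with factor $0.8$, and the two-step input map is a submersion. Theorems \ref{t:poly} and \ref{t:rate} hold for small noise bounds, although $\partial f/\partial w_{t-1}$ changes sign along the trajectory.

If the input is uniform on $[0,0.2]$, we may take $S=[0,0.3]\times[0,0.2]$. Case (B) and Remark \ref{r:weight} then apply for any output noise bound below $0.1$ and any input noise bound. All three theorems hold, and the radius of the FPS has order $N^{-1/3}$.

\noindent\emph{Example 3}

The second example of \cite{CLPR} is a static model, linear in seven i.i.d.\ uniform inputs, with coefficient vector
\[
(\theta_1,\ \theta_1\theta_2,\ \theta_3,\ \theta_1^2,\ \theta_4\theta_5,\ \theta_5^2,\ \theta_4\theta_6)
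\]
and $\tho=(1,0.6,-0.5,0.3,0.8,-0.5)$. After a time shift of the input it has the form \eqref{model}, and case (B) applies. The common sign of $(\theta_4,\theta_5,\theta_6)$ is not identifiable, but Theorem \ref{t:poly} holds regardless. With the prior information $\theta_5\ge0$, Theorems \ref{t:rate} and \ref{t:exact} hold too. Here $d=8$, so the best guaranteed error has order $N^{-1/8}$. This slow decay is a property of the FPS itself, and raising the relaxation order cannot remove it.

\section{CONCLUSIONS}

For a fixed polynomial EIV model, random noise with tight bounds and a sufficiently exciting experiment make conditional central estimation exactly solvable in polynomial time, with high probability. For identifiable parameters, an SDP of size linear in $N$ certifies an error $O(N^{-1/d})$. Under Assumption \ref{a:reg} this rate is sharp, and the order needed for exactness is bounded in probability.

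The exponent in Theorem \ref{t:poly}, the relaxation orders and the threshold $N_0$ depend on the experiment and may be large. In particular, we do not claim that order two suffices. Conservative noise bounds and noise-free inputs are not covered. It also remains open to determine the sharp rate and the order of exactness when the trajectory crosses critical points of the nonlinearity, as in the first part of Example 2.

\appendix

\subsection*{Proof of Proposition \ref{p:suff}.}

The sets of states reachable from $S$ in $k$ steps are compact and decrease with $k$. Choose $\bar\varphi$ in their intersection. Start from $\bar\varphi$ at time $-n$ and apply independent inputs uniform on $X$.

A polynomial map that is a submersion somewhere is a submersion almost everywhere. So each of the states at times $0,n,2n,\ldots$ has an absolutely continuous law given the previous ones. Almost surely, no $\partial_iF_{\tho}$ vanishes at the corresponding windows, which we call \emph{selected}. Moreover, each new state lowers the dimension of the space of polynomials of degree at most $\deg f$ that vanish at the previous ones, until this space is zero. Take $m>\max(n,n_a,n_b)$ to be a multiple of $n$ by which this has happened. Almost surely, the last $n$ inputs control the linearized state at time $m$. Let $\bar z$ be a realization on $[0,m]$ with all these properties. It does not depend on the noise bounds.

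For Assumption \ref{a:exc}(a), take a long input sequence that leads from some point of $S$ to $\bar\varphi$, followed by the inputs just chosen. By uniform forgetting and continuity, all nearby input sequences reproduce $\bar z$ within $\rho$, from every state in $S$. These sequences have positive probability.

For the rank condition in (b), prescribe arbitrary right-hand sides for the linearized equations with $0<t<m$. Start with no variation of window $0$, solve forward, and use the last $n$ inputs to cancel the variation of $\varphi_m$. The sample $w_m$ does not occur in these equations. So the Jacobian is onto. In both cases (A) and (B), the selected windows are monotone.

For (c), let $F_\theta\ne F_{\tho}$. Then $F(\theta,\bar v)\ne0$ at some selected window $\bar v$. Suppose no $\partial_iF_\theta$ changes sign within distance $2\Delta_i$ of $\bar v$. Choose $e_i=\pm\Delta_i$ so that $|F_\theta|$ is nondecreasing along each coordinate as one moves from the vertex $\bar v$ into the noise box. This box contains no zero of $F_\theta$, so $\theta$ is inconsistent. This settles case (B). For small noise bounds it also settles all $\theta$ with $\|F_\theta-F_{\tho}\|<\rho$, for some $\rho>0$. On the compact remainder of $\Pt$, the maximum of $|F(\theta,\bar v)|$ over the selected windows is bounded below. For small bounds these $\theta$ are inconsistent with $\bar z$ itself.

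Finally, suppose $h^T\nabla_\theta f(\tho,\cdot)$ vanishes at all selected states. Then it is the zero polynomial, and injectivity of the differential gives $h=0$. This yields Assumption \ref{a:id}. $\Box$

\subsection*{Proof of Lemma \ref{l:rank}.}

Suppose there are counterexamples with $L\to\infty$. Each gives a vector $\lambda\ne0$ on $[a,b]$, zero at the omitted index, such that $\sum_t\lambda_t\nabla_zF(\tho,v_t)$ vanishes on the interior samples outside $E$. Mark the time indices of $E$, or a midpoint of $[a,b]$ if $E$ is empty. For each unmarked $s\in[a,b-n_a]$, the entry of $w_s$ gives
\begin{equation}\label{rec}
\sum_{j=0}^{n_a}\lambda_{s+j}\,\frac{\partial F(\tho,v_{s+j})}{\partial w_s}=0 .
\end{equation}
The coefficients are bounded, and bounded away from zero, so \eqref{rec} can be solved in either direction. It follows that $(\lambda_s,\ldots,\lambda_{s+n_a})\ne0$ for some marked $s$. Shift time so that this $s$ is $0$.

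Pass to a subsequence along which the marks consist of a fixed finite set $T$ and of times that go to infinity. We may also assume that the part $E'$ of $E$ with times in $T$ is fixed. Normalize $\lambda$ so that its largest modulus on $T+[0,n_a]$ is one. By \eqref{rec}, each fixed entry $\lambda_t$ is bounded along the subsequence.

Taking limits gives a trajectory in $\Omega$ and a nonzero $\lambda\in\R^{\mathbb Z}$ whose combination is supported in $E'$. By Assumption \ref{a:reg}(b), this $\lambda$ has just one nonzero entry $\lambda_{t_0}$. By Assumption \ref{a:reg}(a), $E'$ contains all $d$ samples of window $t_0$. So $E$ is this window along the whole subsequence, and $t_0$ is the omitted index. Then $\lambda_{t_0}=0$, a contradiction. $\Box$

\subsection*{Proof of Lemma \ref{l:stab}.}

Choose a linear form $\xi$ that separates the $h_j$. Let $\pi_j$ be the Lagrange polynomials in $\xi(h)$ with $\pi_j(h_j)=1$ and $\pi_j(h_k)=0$ for $k\ne j$. Put
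\[
\chi_\beta=\prod_{j=1}^q(h-h_j)_{\beta_j}\quad(\beta\in\{1,\ldots,\ell\}^q),\qquad
U=\sum_\beta\chi_\beta^2+\sum_j\pi_j^2\sum_{i\in A_j}G_i .
\]
A superscript $N$ denotes the same objects built from $h_j^N$ and $G_i^N$.

On the feasible set, $p$ is at least a positive multiple of the distance to $\{h_1,\ldots,h_q\}$, and $U$ vanishes at these points. For small $\eta>0$, the polynomial $p-\eta U$ therefore satisfies the hypotheses of (R1), and
\[
p=\eta U+\sigma+\sum_i\sigma_iG_i .
\]
Evaluation at $h_j$ shows that every polynomial squared in $\sigma$, or in $\sigma_i$ with $i\notin A_j$, vanishes at $h_j$. Replace each squared polynomial $u$ in the certificate by
\[
u^N=u-\sum_{j:\,u(h_j)=0}u(h_j^N)\,\pi_j^N .
\]
Then $S^N\doteq\eta U^N+\sigma^N+\sum_i\sigma_i^NG_i^N$ tends to $p$ and vanishes at every $h_j^N$.

The polynomial $p^N-S^N-\sum_jp^N(h_j^N)(\pi_j^N)^2$ tends to zero and vanishes at every $h_j^N$. The active gradients at $h_j^N$ converge to a basis. Hence there are numbers $\alpha_{ji}^N\to0$ such that
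\begin{equation}\label{decomp}
p^N=S^N+\sum_j(\pi_j^N)^2\Big(p^N(h_j^N)+\sum_{i\in A_j}\alpha_{ji}^NG_i^N\Big)+W^N,
\end{equation}
where $W^N\to0$ has bounded degree and vanishes, together with its gradient, at every $h_j^N$.

Partial fractions in the variable $\xi$ give
\[
1=\sum_ja_j^N\prod_{k\ne j}\big(\xi(h)-\xi(h_k^N)\big)^2,
\]
with polynomials $a_j^N$ of degree at most one and bounded coefficients. Multiply this identity by $W^N$, and in the $j$th term expand $W^N$ around $h_j^N$. We obtain
\[
W^N=\sum_{\beta,\beta'}r^N_{\beta\beta'}\,\chi_\beta^N\chi_{\beta'}^N,
\]
where the polynomials $r^N_{\beta\beta'}$ have bounded degree and tend to zero.

By \eqref{star}, for large $N$ the polynomial $W^N+\eta\sum_\beta(\chi^N_\beta)^2$ belongs to the module of $G_0$, with bounded degrees. Moreover $\eta+\alpha_{ji}^N>0$ and $p^N(h_j^N)\ge0$. After these terms are grouped, \eqref{decomp} is the required representation. $\Box$

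\end{document}
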